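# A Sharp Threshold for the Equivalence of Planted Hypergraph Models and the Planted Random Energy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corinzia, Penna, Mondada and Buhmann study a community of $k$ nodes planted in a Gaussian-weighted $h$-uniform hypergraph on $N$ nodes. They bound its recovery threshold by mapping the recovery event to a planted Random Energy Model (P-REM), whose solutions are independent. We determine how far such a mapping can go. For $1\le h<k\le N^\alpha$ with $\alpha<1$ fixed, we identify a critical signal to noise ratio $\gamma_{\rm eq}$. Above it, provided $k=N^{o(h)}$, the two models are asymptotically equivalent in Le Cam's sense, so they share their Bayes risk for every prior and every bounded loss. Below it, no randomized map turns the hypergraph into a P-REM of any strength, asymptotically, better than a map that ignores its input. For fixed $k$ and $h\ge2$, $\gamma_{\rm eq}$ lies strictly below the recovery threshold. The positive result rests on a non-asymptotic inequality for symmetric planted models with general edge distributions.

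## I. Introduction

### A. Motivation and main contributions

In the two-community Weighted Stochastic Block Model (2-WSBM) of [1], every $h$-subset of $N$ nodes carries a Gaussian weight, and the hyperedges inside a hidden $k$-set are biased. For $h=k$ the $\binom Nk$ candidate solutions have independent weights, which is the P-REM. For $h<k$ they are dependent. The technique of [1] is to extract independent subfamilies of solutions and apply P-REM estimates to each of them.

The strongest possible form of this technique would convert an entire instance of one model into an instance of the other, with the same unknown planted solution. Every statistical question about the hypergraph would then be a question about independent variables. This may look impossible, since the hypergraph has only $\binom Nh$ weights and neighbouring solutions have correlation $1-h/k$. We show that it is possible down to a sharp value of the signal to noise ratio (SNR), and that it fails completely below that value.

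All asymptotic results assume $1\le h<k\le N^\alpha$ for a fixed $\alpha<1$. The contributions are the following.

- In Section II we bound the Le Cam distance between a symmetric planted model and its P-REM. The bound involves only the solutions that share an edge with the planted one.
- In Section III we locate the equivalence threshold of the 2-WSBM. In the normalization of [1],
$$\gamma_{\rm eq}^2=(1+o(1))\,\frac{k-h}{\binom kh-1}\cdot\frac{\log(N/k)}{\log N}.$$
Above it the distance tends to $0$ if $k=N^{o(h)}$. Below it the distance tends to $1$ if the total SNR diverges.
- In Section IV we let the P-REM have a different SNR. Below $\gamma_{\rm eq}$ the hypergraph is of no use for simulating any P-REM. Under the two conditions just named, we also find the SNR that a P-REM needs to simulate the hypergraph. For fixed $k$ we deduce which edge cardinalities give equivalent models at equal total SNR.

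### B. Related work

The REM is due to Derrida [2]. For $h=2$, Hajek, Wu and Xu [3] found the sharp thresholds for weak and exact recovery. For general $h$, the bounds of [1] were tightened in [4].

Several works show that a particular quantity behaves as if the solutions were independent. Niles-Weed and Zadik [5] prove that nearly orthogonal priors, including sparse tensor PCA, have an all-or-nothing transition at the same SNR as orthogonal ones. All-or-nothing transitions for planted subgraphs are studied in [6]. Bhamidi, Dey and Nobel [7] show that the largest average of a small square submatrix has the limit law of an independent maximum. These results concern one loss or one statistic, whereas we compare the full statistical models.

The closest idea comes from random graph theory. Riordan [8] and Heckel [9] couple the cliques of a sufficiently sparse random graph so that they contain an independent random hypergraph of asymptotically the right density; see also [10]. These couplings concern unweighted graphs with no planted solution.

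We use Le Cam's comparison of experiments [11], which also underlies reductions between planted problems [12]. The proof of Theorem 1 adapts Stein's method. The split into near and far terms is from [13], its use for a transportation distance follows [14], and the resampling argument is that of [15], [16]. The fractional moment bound in Appendix B is Gallager's [17]. To our knowledge, neither the equivalence proved here nor its converse was known, even for $h=2$.

## II. Comparison with the Planted Random Energy Model

Let $\mathcal S$ be a set of $M$ solutions. A *model* is a family $\mathcal E=(P_S)_{S\in\mathcal S}$ of laws for the observation.

**Definition 1.** The *deficiency* of $\mathcal E$ with respect to $\mathcal E'=(P'_S)_{S\in\mathcal S}$ is
$$\delta(\mathcal E,\mathcal E')=\inf_\kappa\max_{S}\,{\rm TV}(\kappa P_S,P'_S)\in[0,1],$$
where $\kappa$ ranges over Markov kernels. The *Le Cam distance* $\Delta(\mathcal E,\mathcal E')$ is the larger of $\delta(\mathcal E,\mathcal E')$ and $\delta(\mathcal E',\mathcal E)$.

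Thus $\delta(\mathcal E,\mathcal E')$ is small when $\mathcal E$ can simulate $\mathcal E'$ without knowing $S$. Deficiency satisfies the triangle inequality. For any prior and any loss with values in $[0,1]$, the Bayes risks of two models differ by at most $\Delta$.

**Definition 2.** A *planted model* has a finite set of edges, a family $\mathcal S$ of edge sets, and laws $P_e\ll Q_e$ on $\mathbb R$ for each edge $e$. Under $P_S$ the weights $Y_e$ are independent, with law $P_e$ if $e\in S$ and $Q_e$ otherwise. The model is *symmetric* if some group of edge permutations preserves $\mathcal S$ and the pairs $(P_e,Q_e)$, and acts transitively on $\mathcal S$. The *P-REM of $\mathcal E$*, denoted $\mathcal E^*$, is obtained by giving each solution its own copies of its edges.

We write $Q=\bigotimes_eQ_e$ for the null law and $L_T=dP_T/dQ$ for the likelihood ratio of $T$. Expectations under $Q$ and $P_S$ are $\mathbb E$ and $\mathbb E_S$. We write $T\sim S$ if $T\ne S$ and the two solutions share an edge.

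**Theorem 1.** For every symmetric planted model and every solution $S$,
$$\Delta(\mathcal E,\mathcal E^*)\le 2\,\mathbb E_S\min\Big\{1,\sum_{T\sim S}\frac{L_T}{L_S}\Big\}.$$

*Proof:* See Appendix A. ∎

**Comment:** The planted solution need not be recoverable. It only has to outweigh the solutions that overlap it. For example, for a $k$-clique planted in $G(N,p)$, the bound is twice the probability that another $k$-clique shares an edge with the planted one. For fixed $k\ge3$ this tends to $0$ when $p=o(N^{-2/(k+1)})$, by a union bound.

## III. The 2-WSBM on Hypergraphs

From now on $\mathcal S$ consists of the $k$-subsets of $\{1,\dots,N\}$, and the noise has unit variance.

**Definition 3.** In the 2-WSBM $\mathcal W_h(\mu)$, with $\mu>0$, we observe independent weights $Y_e\sim\mathcal N(\mu\mathbf 1\{e\subset S\},1)$, one for each $h$-set $e$. In the P-REM $\mathcal R(\beta)$ we observe independent weights $Z_T\sim\mathcal N(\beta\mathbf 1\{T=S\},1)$, one for each $T\in\mathcal S$.

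The SNR $\gamma$ of [1] is given by $\mu=\gamma\sqrt{2\log N}$. Put
$$M=\binom Nk,\quad n=\binom Nh,\quad \ell=\binom kh,\quad u=\log\frac Mn,\quad \lambda=\mu\sqrt\ell .$$
We call $\lambda$ the total SNR. The P-REM of $\mathcal W_h(\mu)$ is at distance $0$ from $\mathcal R(\lambda)$. Define
$$\gamma_{\rm eq}^2=\frac{u}{(\ell-1)\log N},$$
so that $\gamma=\gamma_{\rm eq}$ means $(\ell-1)\mu^2=2u$.

All parameters may depend on $N\to\infty$, except the constants $\alpha,\varepsilon\in(0,1)$. We use two assumptions:
$$\text{(A)}\quad 1\le h<k\le N^\alpha,\qquad\qquad \text{(B)}\quad \log k=o(h\log N).$$
Assumption (B) holds whenever $k=N^{o(1)}$, and also whenever $h\to\infty$.

**Theorem 2.** Assume (A).

(a) If $\gamma\ge(1+\varepsilon)\gamma_{\rm eq}$ and (B) holds, then $\Delta(\mathcal W_h(\mu),\mathcal R(\lambda))\to0$.

(b) If $\gamma\le(1-\varepsilon)\gamma_{\rm eq}$ and $\lambda\to\infty$, then both $\delta(\mathcal W_h(\mu),\mathcal R(\lambda))$ and $\delta(\mathcal R(\lambda),\mathcal W_h(\mu))$ tend to $1$.

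*Proof (Main Idea):* About $Me^{-\lambda^2/2}$ solutions look as heavy as the planted solution, and about $ne^{-\mu^2/2}$ hyperedges look as heavy as a planted hyperedge. The two counts are equal at $\gamma_{\rm eq}$.

**Above the threshold**, the planted solution outweighs all solutions strongly correlated with it. For $k=N^{o(1)}$ this is enough to apply Theorem 1. For larger $k$ we handle the weakly correlated solutions by a Fisher information bound.

**Below the threshold**, the likelihoods of the hypergraph are essentially determined by its heavy edges. This description is too short to specify the many independent heavy solutions of a P-REM.

The full proofs are in Appendices B and C. ∎

By [1, Theorem 2], the exact recovery threshold of $\mathcal R(\lambda)$ is $\lambda^2=2\log M$, that is, $\gamma_c^2=\log M/(\ell\log N)$. Under (A),
$$\frac{\gamma_{\rm eq}^2}{\gamma_c^2}=(1+o(1))\Big(1-\frac hk\Big)\frac{\ell}{\ell-1}.$$
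The two thresholds agree to first order when $h=o(k)$. If $h\ge2$ and $h/k$ is bounded away from $0$, equivalence extends a constant factor into the region where recovery is impossible. Table I lists the values for fixed $k$.

In particular, for fixed $k>h\ge2$, Theorem 2 and monotonicity in $\gamma$ show that the 2-WSBM has the recovery threshold $\sqrt{h/\binom{k-1}{h-1}}$ conjectured in [1]. For $h=2$ this by-product is contained in [3].

**Table I.** Limiting thresholds for fixed $k$.

| $h$ | $\gamma_{\rm eq}^2$ (equivalence) | $\gamma_c^2$ (recovery) |
|---|---|---|
| $1$ | $1$ | $1$ |
| $2$ | $2/(k+1)$ | $2/(k-1)$ |
| $1\le h<k$ | $(k-h)/(\binom kh-1)$ | $k/\binom kh$ |
| $k-1$ | $1/(k-1)$ | $1$ |

**Comment:** Assumption (B) cannot be dropped from part (a). Take $h=2$ and $k=\lfloor N^\alpha\rfloor$ with $\alpha>1/9$. Both $\gamma_{\rm eq}$ and $\gamma_c$ correspond to $k\mu^2\sim4(1-\alpha)\log N$. By [3, Corollary 4], exact recovery in the graph requires the larger value $k\mu^2\ge(2-o(1))(1+\sqrt\alpha)^2\log N$. Between these values only the P-REM is recoverable.

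## IV. Simulation at a Different SNR

One might hope to save the mapping below $\gamma_{\rm eq}$ by accepting a weaker P-REM. The next theorem rules this out. Let $\Phi$ be the standard Gaussian cdf.

**Theorem 3.** Assume (A) and $\gamma\le(1-\varepsilon)\gamma_{\rm eq}$. For every sequence $\beta>0$,
$$\delta(\mathcal W_h(\mu),\mathcal R(\beta))=2\Phi(\beta/2)-1+o(1).$$

*Proof:* See Appendix C. ∎

The value $2\Phi(\beta/2)-1$ is attained by discarding the hypergraph and returning pure noise. Simulation in the other direction remains possible at a higher SNR.

**Theorem 4.** Assume (A), $\gamma\le\gamma_{\rm eq}$ and $\lambda\to\infty$. Let $\beta_*^2=2u+\mu^2$.

(a) If $\beta\ge(1+\varepsilon)\beta_*$ and (B) holds, then $\delta(\mathcal R(\beta),\mathcal W_h(\mu))\to0$.

(b) If $\beta\le(1-\varepsilon)\beta_*$, then $\delta(\mathcal R(\beta),\mathcal W_h(\mu))\to1$.

*Proof:* See Appendix C. ∎

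We can now compare the members of the family with each other.

**Corollary 1.** Fix $k$ and $s>0$. For each $h$, let $\mathcal W_h$ be the 2-WSBM with total SNR $\lambda=\sqrt{2s\log N}$. For $h<k$ put $s_h=(k-h)\binom kh/(\binom kh-1)$. Let $1\le h<h'\le k$. If $s>s_h$, then $\Delta(\mathcal W_h,\mathcal W_{h'})\to0$. If $s<s_h$, then $\delta(\mathcal W_{h'},\mathcal W_h)\to1$.

*Proof:* See Appendix C. ∎

Since $k-h<s_h\le k-h+1$, the models $h=k-1,k-2,\dots,1$ merge with the P-REM one at a time as $s$ increases.

## V. Conclusion and future work

Under (A) and (B), the mapping from the 2-WSBM to the P-REM extends to a full statistical equivalence above $\gamma_{\rm eq}$. Below $\gamma_{\rm eq}$ no map of the whole instance beats pure noise asymptotically. Three questions remain open: the behaviour inside the critical window, a converse to Theorem 1 for non-Gaussian weights, and whether the kernels can be sampled in time polynomial in $M$.

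## Appendix A: Proofs for Section II

We prove a more flexible statement, which is needed for large $k$.

**Lemma 1.** Let $\mathcal E$ be a symmetric planted model, let $\tau\ge0$, and put $V_T=L_T\mathbf 1\{L_T\ge\tau\}$. Fix $S$ and split the other solutions into a near set $\mathcal C$ and a far set $\mathcal F$. Let $d(x)$ be the total variation distance, under $Q$, between the law of $V_{\mathcal F}=(V_T)_{T\in\mathcal F}$ given $L_S=x$ and its unconditional law. Put
$$\eta=\mathbb E_S\min\Big\{1,\sum_{T\in\mathcal C}\frac{L_T}{L_S}\Big\},\qquad b=\mathbb E_S\,d(L_S).$$
Then $\Delta(\mathcal E,\mathcal E^*)\le2\eta+b+P_S[L_S<\tau]$.

*Proof:* Starred variables refer to $\mathcal E^*$ under its null law. Thus $V^*$ has independent coordinates and the same marginals as $V$. In Steps 1 and 2 the two models are independent.

**Step 1: resampling one coordinate.** Let $f$ be 1-Lipschitz for the norm $\|\cdot\|_1$, and let $V^{(S)}$ be $V$ with $V_S$ replaced by $V_S^*$. We claim that
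$$\mathbb E[f(V)-f(V^{(S)})]\le4\eta+2b.\tag{1}$$
Group the coordinates as $(x,y,z)$ according to $\{S\},\mathcal C,\mathcal F$, and let $\varphi(x,y,z)=f(x,y,z)-f(0,y,z)$. For $x\ge0$,
$$|\varphi(x,y,z)|\le x,\qquad|\varphi(x,y,z)-\varphi(x,0,z)|\le2\min\{x,\|y\|_1\}.$$
With $R=\sum_{T\in\mathcal C}L_T$, the left side of (1) is therefore at most
$$2\,\mathbb E\min\{L_S,R\}+2\,\mathbb E\min\{L_S^*,R\}+\mathbb E\big[\varphi(V_S,0,V_{\mathcal F})-\varphi(V_S^*,0,V_{\mathcal F})\big].$$

The first expectation equals $\eta$, by a change of measure. Both $L_S$ and $R$ are nondecreasing functions of the independent variables $(dP_e/dQ_e)(Y_e)$. Harris' inequality thus gives $Q[L_S>t]\,Q[R>t]\le Q[L_S>t,R>t]$. Integrating over $t>0$ shows that the second expectation is at most $\eta$. The third is at most $\mathbb E[2V_S\,d(L_S)]\le2b$. This proves (1). By symmetry, (1) holds for every solution in place of $S$.

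**Step 2: a coupling.** Let $\omega\le2M$ be the supremum of $\mathbb Ef(V)-\mathbb Ef(V^*)$ over 1-Lipschitz $f$. Let $\Pi f(v)$ be the expected value of $f$ after a uniformly chosen coordinate of $v$ is resampled from its marginal. Then $\Pi f$ is $(1-1/M)$-Lipschitz and $\mathbb E\Pi f(V^*)=\mathbb Ef(V^*)$. By (1),
$$\mathbb Ef(V)-\mathbb Ef(V^*)=\mathbb E[f(V)-\Pi f(V)]+\mathbb E[\Pi f(V)-\Pi f(V^*)]\le4\eta+2b+\Big(1-\frac1M\Big)\omega.$$
Hence $\omega\le M(4\eta+2b)$. By Kantorovich–Rubinstein duality, some coupling has $\mathbb E\|V-V^*\|_1=\omega$.

Extend it to a coupling of the null observations $Y,Y^*$, and average this coupling over the symmetry group. Since $\mathbb E[L_T-V_T]=P_S[L_S<\tau]$, every $T$ then satisfies
$$\mathbb E|L_T-L_T^*|\le4\eta+2b+2P_S[L_S<\tau].$$

**Step 3: the kernels.** Let $\kappa$ be the conditional law of $Y^*$ given $Y$. Both likelihood ratios have mean $1$, so for every event $A$,
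$$|\kappa P_T(A)-P_T^*(A)|=\big|\mathbb E[(L_T-L_T^*)\mathbf 1_A(Y^*)]\big|\le\tfrac12\,\mathbb E|L_T-L_T^*|.$$
The conditional law of $Y$ given $Y^*$ gives the same bound in the other direction. ∎

*Proof of Theorem 1:* Take $\tau=0$ and $\mathcal C=\{T:T\sim S\}$. Then $V_{\mathcal F}$ is independent of $L_S$, so $b=0$. ∎

Step 3 also shows that two planted models are at distance $0$ if their vectors of likelihood ratios have the same null law. We use this below without further mention.

## Appendix B: Proofs for Section III

Assume (A), take $N$ large, and put $r=k-h$. Counting pairs $e\subset T$ gives $e^u=\binom{N-h}{r}/\binom kr$. Hence
$$r\log\frac{N-h}{k}\le u\le r\log\frac{eN}{k}.\tag{2}$$
In particular $u\sim r\log(N/k)\ge(1-\alpha)r\log N$. It follows that $u\to\infty$, $r=o(u)$ and $\log\ell\le r\log k=O(u)$. Also $\ell\ge k\ge r+1$.

Fix $S$, and let $\rho_T$ be the fraction of the hyperedges of $S$ that lie in $T$. When $|S\setminus T|=j$, this fraction is
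$$\rho_j=\binom{k-j}{h}\Big/\ell\le e^{-jh/k}.$$
We will need the bound
$$\sum_T\rho_T^2\le e^{u+2r}.\tag{3}$$
To prove it, count the pairs of hyperedges $e,e'\subset S\cap T$ according to $i=|e'\setminus e|$:
$$\sum_T\rho_T^2=\frac1\ell\sum_i\binom hi\binom ri\binom{N-h-i}{r-i}\le e^u\sum_i\frac{(hr)^i}{(i!)^2}\Big(\frac r{N-h}\Big)^i\le e^u\sum_i\frac{r^{2i}}{(i!)^2}\le e^{u+2r}.$$

Let $\mathcal W_h(\mu)\otimes\mathcal R(\nu)$ be the model in which we see both observations, with the same $S$ and independent noise.

**Lemma 2.** Assume (A) and (B). Let $\nu\ge0$ and $\beta^2=\ell\mu^2+\nu^2$. If $\beta^2-\mu^2\ge2(1+\varepsilon)u$, then
$$\Delta\big(\mathcal W_h(\mu)\otimes\mathcal R(\nu),\,\mathcal R(\beta)\big)\to0.$$

*Proof:* The product is a symmetric planted model in which each solution has one extra private edge. Its P-REM is at distance $0$ from $\mathcal R(\beta)$.

We may assume $\nu\ge1/u$. Indeed, adding $u^{-2}$ to both $\nu^2$ and $\beta^2$ amounts to appending $\mathcal R(1/u)$ to both models, and every law of $\mathcal R(1/u)$ is within total variation $1/u$ of pure noise. By (B) and a subsequence argument, we may also assume that either $k=N^{o(1)}$ or $h\to\infty$.

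**A bound on $\eta$.** Put $v_j=\beta^2-\mu^2\binom{k-j}h$. Fix $I\subset S$ of size $k-j$, with $1\le j\le r$. At most $N^j$ solutions $T$ have $T\cap S=I$. For these, cancel the hyperedges inside $I$ to write $L_T/L_S=A_T/B_I$.

Under $P_S$, the variables $A_T$ involve only unbiased edges and have mean $1$. They are independent of $B_I$, and $\log B_I\sim\mathcal N(v_j/2,v_j)$. For $0<t<1$, Jensen's inequality gives
$$\mathbb E_S\Big(\sum_{T:\,T\cap S=I}L_T/L_S\Big)^t\le N^{tj}e^{-t(1-t)v_j/2}.$$
Now let $\mathcal C=\{T:|S\setminus T|\in J\}$ with $J\subset\{1,\dots,r\}$. Since $\min\{1,\sum x_i\}\le\sum x_i^t$ for $x_i\ge0$,
$$\eta\le\sum_{j\in J}k^jN^{tj}e^{-t(1-t)v_j/2}.\tag{4}$$

**Case $k=N^{o(1)}$.** Take $J=\{1,\dots,r\}$, so that $\mathcal C=\{T:T\sim S\}$. The sequence $v_j$ is concave, with $v_0\ge0$ and $v_r=\beta^2-\mu^2$. By (2),
$$v_j\ge\frac jr\,v_r\ge2(1+\varepsilon/2)\,j\log N.$$
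Choose $t$ with $(1-t)(1+\varepsilon/2)=1+\varepsilon/4$. Then (4) gives $\eta\le\sum_{j\ge1}(kN^{-t\varepsilon/4})^j\to0$, and Theorem 1 applies.

**Case $h\to\infty$.** Fix $\theta\in(0,1/3)$ with $(1-3\theta)^2(1+\varepsilon)>1$. Put
$$X_T=\Big(\mu\sum_{e\subset T}Y_e+\nu Z_T\Big)\Big/\beta .$$
Under $Q$ this variable is standard Gaussian, and $L_T=e^{\beta X_T-\beta^2/2}$. We apply Lemma 1 with $J=\{j\ge1:\rho_j>\theta\}$ and with the cutoff $\tau$ corresponding to $X_T\ge(1-\theta)\beta$. Then $P_S[L_S<\tau]=\Phi(-\theta\beta)\to0$.

*Near solutions.* Let $j\in J$. Then $r/k=\rho_1>\theta$ and $e^{-jh/k}>\theta$. Using $1-e^{-x}\ge xe^{-x}$,
$$v_j\ge\beta^2(1-\rho_j)\ge2u\,\theta\,\frac{jh}k\ge2\theta^2\,jh\,\frac ur.$$
By (2) this exceeds $24j\log N$ for large $N$. Taking $t=1/2$ in (4) gives $\eta\to0$.

*Far solutions.* Work under $Q$. For $T\in\mathcal F$, let $c_T={\rm Cov}(X_S,X_T)$, so that $0\le c_T\le\rho_T\le\theta$. Gaussian regression gives
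$$X_T=c_TX_S+U_T+(\nu/\beta)Z_T,$$
where $X_S$, $U=(U_T)_{T\in\mathcal F}$ and $(Z_T)_{T\in\mathcal F}$ are independent.

Write $\mathbb E^x$ for expectation given $X_S=x$. For measurable $g$ with $|g|\le1$, let $G(x)=\mathbb E^xg(V_{\mathcal F})$. Changing $x$ has the same effect as shifting each $Z_T$ at rate $\beta c_T/\nu$. Differentiating the Gaussian density therefore gives
$$G'(x)=\frac\beta\nu\,\mathbb E^x\Big[g(V_{\mathcal F})\sum_{T\in\mathcal F}c_TZ_T\Big].$$
Given $x$ and $U$, the pairs $(Z_T,V_T)$ are independent. So we may replace each $Z_T$ by $\hat Z_T=\mathbb E^x[Z_T\mid U,V_T]$, and these variables are conditionally independent and centered. By Cauchy–Schwarz,
$$G'(x)^2\le\frac{\beta^2}{\nu^2}\sum_{T\in\mathcal F}\rho_T^2\,\mathbb E^x\hat Z_T^2.\tag{5}$$

Given $x$ and $U$, there is a level $z_0$ such that $V_T$ reveals $Z_T$ if $Z_T\ge z_0$ and equals $0$ otherwise. Let $m=\mathbb E[Z^2\mathbf 1\{Z\ge z_0\}]$ for a standard Gaussian $Z$. If $z_0\ge0$, the conditional second moment of $\hat Z_T$ is
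$$m+\frac{(\mathbb E[Z\mathbf 1\{Z\ge z_0\}])^2}{\Phi(z_0)}\le2m,$$
by Cauchy–Schwarz. If $z_0<0$, it is at most $1\le2m$.

For $|x|\le2\beta$, the law of $X_T$ given $X_S=x$ is Gaussian with mean at most $2\theta\beta$ and variance at most $1$. Averaging over $U$ and separating the event $|Z_T|>\beta$, we get
$$\mathbb E^x\hat Z_T^2\le2\,\mathbb E^x\big[Z_T^2\mathbf 1\{X_T\ge(1-\theta)\beta\}\big]=O\big(\beta^2e^{-(1-3\theta)^2\beta^2/2}\big).$$

Insert this and (3) into (5), use $\nu\ge1/u$, and integrate in $x$. For any two values of $X_S$ in $[-2\beta,2\beta]$, the conditional laws of $V_{\mathcal F}$ are within total variation
$$O(\beta^3u)\exp\Big(\frac u2+r-\frac{(1-3\theta)^2\beta^2}4\Big).$$
This tends to $0$, because $\beta^2\ge2(1+\varepsilon)u$ and $r=o(u)$. Finally, $|X_S|\le2\beta$ with probability tending to $1$ under both $Q$ and $P_S$. Hence $b\to0$, and Lemma 1 applies. ∎

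*Proof of Theorem 2(a):* Apply Lemma 2 with $\nu=0$, for which $\beta^2-\mu^2=(\ell-1)\mu^2$. ∎

Part (b) is deduced from Theorems 3 and 4 in Appendix C.

## Appendix C: Proofs for Section IV

Both lower bounds rest on the fact that the likelihood vector is close to a member of a small deterministic family. Put
$$D=ne^{-\mu^2/2},\qquad\Lambda=\exp(\lambda^2/2+u^{3/4}).$$
Note that $M=De^{u+\mu^2/2}$.

**Lemma 3.** Assume (A) and $\gamma\le\gamma_{\rm eq}$. Then $D\ge\ell/e$. Moreover, there are a family $\Omega$ of functions $\mathcal S\to[0,\Lambda]$ and a map $Y\mapsto w^Y\in\Omega$ such that, uniformly in $S$,
$$\log|\Omega|\le De^{o(u)},\qquad w^Y(S)\le L_S,\qquad\mathbb E[L_S-w^Y(S)]\to0.$$

*Proof:* The hypothesis reads $(\ell-1)\mu^2\le2u$. It gives $\mu^2\le2u$ and $\lambda^2\le4u$. By (2) it also gives $\mu^2/2\le u/r\le\log(eN/k)$. As $n/\ell\ge N/k$, we get $D\ge\ell/e$.

Let $a=\sqrt{2\log\ell}+u^{1/4}$. Since $\log\ell\le\ell-1$, we have $\mu a=O(u^{3/4})$.

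**Patterns.** For each hyperedge with $|Y_e-\mu|\le a$, record the value $y_e$ of $Y_e$ rounded down to a multiple of $1/(u\ell)$. Leave all other hyperedges blank. A recorded entry takes at most $H=2au\ell+2$ values, and $\log H=O(u)$.

Call a pattern *admissible* if its number of recorded entries is at most
$$n_1=\min\{n,\lceil\ell+uDe^{\mu a}\rceil\}.$$
We have $D\le n_1\le De^{o(u)}$, and so $n/n_1\le e^{\mu^2/2}\le e^u$. The number of admissible patterns is at most
$$(eHn/n_1)^{n_1}\le\exp(De^{o(u)}).$$

**The family.** For an admissible pattern, set $w(T)=\exp(\mu\sum_{e\subset T}y_e-\lambda^2/2)$ if no hyperedge of $T$ is blank and this number is at most $\Lambda$. Otherwise set $w(T)=0$. For an inadmissible pattern set $w\equiv0$. These functions form $\Omega$. Since we rounded down, $w^Y(T)\le L_T$.

**Accuracy.** Under $P_S$, each of the following events has probability tending to $1$.

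- No hyperedge of $S$ is blank. The failure probability is at most $\ell e^{-a^2/2}\le e^{-\sqrt u/2}$.
- $L_S\le\Lambda$. The failure probability is $\Phi(-u^{3/4}/\lambda)$.
- The pattern is admissible. An unbiased hyperedge is recorded with probability at most $e^{-(\mu-a)_+^2/2}\le e^{-\mu^2/2+\mu a}$. By Markov's inequality, the failure probability is at most $1/u$.

On these events $w^Y(S)\ge e^{-\mu/u}L_S$. Therefore $\mathbb E\,w^Y(S)=\mathbb E_S[w^Y(S)/L_S]\to1$. ∎

*Proof of Theorem 3:* **Upper bound.** Return independent standard Gaussians. Their distance from each law $P'_S$ of $\mathcal R(\beta)$ is $2\Phi(\beta/2)-1$.

**Lower bound.** Fix $\zeta\in(0,1)$ and let $q=\Phi(-\beta/2)$. For $z\in\mathbb R^{\mathcal S}$ put $B(z)=\{T:z_T>\beta/2\}$. Call $z$ *regular* if
$$\sum_{T\in B(z)}w(T)\le(1+\zeta)\,q\sum_Tw(T)+2\zeta M\qquad\text{for all }w\in\Omega.$$
Let $A_S$ be the set of regular $z$ with $S\in B(z)$.

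We first show that $P'_S(A_S)\ge1-q-o(1)$. Since $(\ell-1)\mu^2\le2(1-\varepsilon)u$,
$$M/\Lambda\ge De^{\varepsilon u-o(u)}.\tag{6}$$
Under $P'_S$, the indicators $\xi_T=\mathbf 1\{T\in B(Z)\}$ for $T\ne S$ are independent with mean $q$. As $e^x-1\le(1+\zeta)x$ on $[0,\zeta]$, the Chernoff bound with parameter $\zeta/\Lambda$ gives, for each $w\in\Omega$,
$$P'_S\Big[\sum_{T\ne S}w(T)\xi_T>(1+\zeta)\,q\sum_Tw(T)+\zeta M\Big]\le e^{-\zeta^2M/\Lambda}.$$
The term $T=S$ adds at most $\Lambda\le\zeta M$. By (6) and Lemma 3, $|\Omega|e^{-\zeta^2M/\Lambda}\to0$. So $Z$ is regular with probability tending to $1$, while $S\in B(Z)$ with probability $1-q$.

Now let $\kappa$ be any kernel. Draw $Y\sim Q$, and let $Z$ be the output of $\kappa$ on $Y$. By Lemma 3 and the definition of regularity,
$$\begin{aligned}\frac1M\sum_S\kappa P_S(A_S)&=\frac1M\,\mathbb E\Big[\mathbf 1\{Z\text{ regular}\}\sum_{S\in B(Z)}L_S\Big]\\&\le\frac1M\,\mathbb E\Big[\mathbf 1\{Z\text{ regular}\}\sum_{S\in B(Z)}w^Y(S)\Big]+o(1)\\&\le(1+\zeta)q+2\zeta+o(1).\end{aligned}$$
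The error terms do not depend on $\kappa$. Hence the deficiency is at least $1-2q-3\zeta-o(1)$. Since $1-2q=2\Phi(\beta/2)-1$ and $\zeta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 4:* **(a)** We have $\beta^2\ge2u+\mu^2\ge\ell\mu^2$ and $\beta^2-\mu^2\ge2(1+\varepsilon)u$. Apply Lemma 2 with $\nu^2=\beta^2-\ell\mu^2$, and discard the factor $\mathcal R(\nu)$.

**(b)** Fix $\zeta\in(0,1)$. Let $\mathcal H$ be the family of those sets $\{T:w(T)\ge1\}$, with $w\in\Omega$, that have at most $\zeta M$ elements. Put $F(Y)=\{T:w^Y(T)\ge1\}$. Let $A_S$ be the event that $S\in F(Y)$ and $F(Y)\in\mathcal H$.

We first show that $P_S(A_S)\to1$. Under $P_S$ we have $w^Y(S)/L_S\to1$ and $L_S\to\infty$ in probability, so $S\in F(Y)$ with probability tending to $1$. Also $P_S[L_T\ge1]=\Phi(\lambda(\rho_T-1/2))$, and the average of $\rho_T$ over all $T$ is $\ell/n\le k/N$. Separating the solutions with $\rho_T>1/4$ gives
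$$\mathbb E_S|F(Y)|/M\le\Phi(-\lambda/4)+4k/N\to0.$$
Markov's inequality now gives $P_S(A_S)\to1$.

Let $P'_T$ and $L^*_T$ be the laws and likelihood ratios of $\mathcal R(\beta)$. Under the null law, the $L_T^*$ are independent with mean $1$. Every kernel $\kappa$ satisfies
$$\frac1M\sum_S\kappa P'_S(A_S)\le\frac1M\,\mathbb E\max_{F\in\mathcal H}\sum_{T\in F}L_T^*.\tag{7}$$

Put $\Lambda'=\exp(\beta^2/2+u^{3/4})$ and $\xi_T=\min\{L_T^*,\Lambda'\}$. Since $\beta^2\le4u$,
$$\mathbb E[L_T^*-\xi_T]\le P'_T[L_T^*>\Lambda']\to0.$$
As $e^x\le1+2x$ on $[0,1]$, each $F\in\mathcal H$ satisfies $\mathbb E\exp(\sum_{T\in F}\xi_T/\Lambda')\le e^{2\zeta M/\Lambda'}$. Bounding the maximum of these exponentials by their sum and using Jensen's inequality, the right side of (7) is at most
$$2\zeta+\frac{\Lambda'\log|\Omega|}M+o(1).$$
The middle term is at most $\exp((\beta^2-\mu^2)/2-u+o(u))\le e^{-\varepsilon u+o(u)}$. Hence the deficiency is at least $1-2\zeta-o(1)$, and $\zeta$ is arbitrary. ∎

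*Proof of Theorem 2(b):* For the first deficiency, take $\beta=\lambda$ in Theorem 3. For the second, $\mu^2\le2u$ gives
$$\lambda^2\le2(1-\varepsilon)u+\mu^2\le(1-\varepsilon/2)\beta_*^2,$$
so Theorem 4(b) applies with $\varepsilon/4$ in place of $\varepsilon$. ∎

*Proof of Corollary 1:* For fixed $k$ and any $h<k$, assumptions (A) and (B) hold and $u\sim(k-h)\log N$. So the threshold $\gamma_{\rm eq}$ corresponds to $s=s_h$. The numbers $s_h$ decrease with $h$, and $\mathcal W_k=\mathcal R(\lambda)$. If $s>s_h$, Theorem 2(a) shows that both models are asymptotically equivalent to $\mathcal R(\lambda)$.

Let $s<s_h$. The case $h'=k$ is Theorem 2(b). If $h'<k$, put $g=s/\binom kh$ and $g'=s/\binom k{h'}$. The condition $s<s_h$ says that $s<k-h+g$. Also $g'<1$, because $s<k\le\binom k{h'}$. We can therefore choose $s'$ with
$$\max\{s,\;k-h'+g'\}<s'<k-h+g.$$
Let $\beta^2=2s'\log N$. Lemma 2 gives $\delta(\mathcal R(\beta),\mathcal W_{h'})\to0$, and Theorem 4(b) gives $\delta(\mathcal R(\beta),\mathcal W_h)\to1$. By the triangle inequality, $\delta(\mathcal W_{h'},\mathcal W_h)\to1$. ∎
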